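# Gaussian Kernel Methods for Learning Hamiltonian Systems from a Single Energy Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian trajectory never leaves its energy surface, so it cannot identify the Hamiltonian at other energies within a Gaussian reproducing kernel Hilbert space. A kernel method nevertheless returns a function on the whole phase space, and we ask which one it selects. For mechanical systems with a band-limited potential, we prove that it selects the true one as the length scale grows. If the observations fill a patch of one energy surface, then under a mild irreducibility condition both the 1-step and the 2-step kernel estimators converge on every bounded region of phase space. For one degree of freedom and a trigonometric potential, $N$ snapshots of one arbitrarily short trajectory give an error $\exp(-c\log^2N)$, and we prove that this rate is optimal among band-limited Hamiltonians. For the pendulum, every nonconstant trajectory leads to the true Hamiltonian except the separatrix, which leads to an explicit different one.

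## 1. Introduction

A learned dynamical model is most useful when it can be run from initial conditions that were not in the training set. For Hamiltonian systems this meets a basic obstacle. If the data have energy $E$, then

$$H\qquad\text{and}\qquad H+(H-E)^2g$$

produce the same observations for every smooth $g$. Whatever a method predicts at other energies therefore comes from its hypothesis class and its regularization. In this work, we show that the regularization of a generic Gaussian kernel can be enough to make these predictions correct.

### 1.1. Kernel methods for Hamiltonian systems

Jalalian, Samir, Hamzi, Tavallali and Owhadi [1], building on [2], learn a Hamiltonian from trajectory snapshots. Their 2-step method fits the trajectory first, and their 1-step method fits the trajectory and the Hamiltonian together. Their bound on $\nabla H$ applies in a region of phase space filled by the observations. Elsewhere, they regard the output as a minimum-norm extension with no claim to accuracy. Hu, Ortega and Yin [3] analyze regression on vector-field samples. Hu, Martín de Diego, Ortega and Vaquero [4] treat random trajectories and obtain rates on the subspace identifiable from the data. Generalization to unseen energies has been studied experimentally, for instance in [5].

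### 1.2. Identifiability from a single trajectory

Shumaylov et al. [6] show that an analytic first integral prevents any trajectory from determining a vector field in the analytic class. Positive results restrict the class in advance, to a finite dictionary [7] or to natural Hamiltonians with known kinetic energy [8]. The estimators studied here make no such restriction, and the data do not single out an element of their hypothesis space.

### 1.3. Wide Gaussian kernels and level sets

As the length scale grows, Gaussian interpolants on a fixed finite set tend to polynomial interpolants of least degree [9, 10]. On infinite node sets associated with Riesz bases of exponentials, they recover Paley–Wiener functions [11, 12]. Separately, Curtis and Oppenheim [13] showed that an irreducible band-limited signal can be determined up to scale by its zero crossings; see also [14] on minimal-bandwidth descriptions of a surface. Our argument combines these two ideas. It also uses analytic continuation along a strip, whose conditioning is discussed in [15].

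### 1.4. Summary of contributions and paper outline

We prove an error bound for both methods of [1] on arbitrary balls in phase space, using data at one energy (Theorem 3.1). To our knowledge, this is the first convergence result for a universal kernel at energies absent from the data. For one degree of freedom and trigonometric potentials, we show that the resulting rate cannot be improved, even with exact observations (Theorem 3.2). A simpler flat-limit argument treats polynomial potentials (Theorem 3.3).

The mechanism is as follows. A perturbation that the data cannot see vanishes to second order on the complexified energy surface. Along suitable lines it therefore has twice as many zeros as $H-E$, which forces it to contain higher frequencies than $H$. A wide Gaussian kernel makes those frequencies much more expensive than $H$ itself.

Section 2 states the problem and the methods. Section 3 contains the theorems and their proofs. Section 4 applies them to the four benchmark systems of [1], and Section 5 concludes. Classical tools are collected in Appendix A.

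## 2. Problem Statement & Methodology

### 2.1. Problem statement

Write $x=(q,p)\in\mathbb R^{2m}$, and let $y^1,\dots,y^M:[0,t_f]\to\mathbb R^{2m}$ solve

$$\dot y=J\nabla H(y),\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$

The time $t_f>0$ is fixed. The case $M=1$ is allowed, and the $y^r$ may also be consecutive pieces of one long trajectory. Let $T\subset[0,t_f]$ be a finite set of collocation times. We observe values $\tilde y^r(s)$ close to $y^r(s)$ at times $s\in S^r\subset T$, and set

$$Z_{\rm obs}=\{y^r(s):s\in S^r,\ 1\le r\le M\}.$$

Our goal is to recover $\nabla H$ on an arbitrary ball $B\subset\mathbb R^{2m}$ when $Z_{\rm obs}\subset\{H=E\}$.

A continuous function $f$ is *band-limited* if $|f(x)|\le C(1+|x|)^d$ for some integer $d$, called its *growth order*, and its distributional Fourier transform has compact support. Its *bandwidth* is $\max\{|\xi|:\xi\in\operatorname{supp}\hat f\}$. Bandwidth zero corresponds to polynomials. We call $f$ *trigonometric* if it is a finite sum $\sum_jc_j(x)e^{i\xi_j\cdot x}$ with real $\xi_j$ and polynomials $c_j$.

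**Remark 2.1.** Fill-distance bounds in phase space cannot settle this problem. The bound on $\|\nabla H^\star-\nabla H\|_{L^\infty(B)}$ in [1, Theorem 3.1(b)] contains the term $\varrho_N(B)^{\eta-1-m}\|H\|$, where $\varrho_N(B)$ is the fill distance in $B$ and $\eta$ is the Sobolev order. But $H-E$ vanishes on $Z_{\rm obs}$, so the sampling inequality of [16] bounds $\|\nabla H\|_{L^\infty(B)}$ itself by a constant times that term. For data at one energy, the estimator $H^\star=0$ thus satisfies the same bound up to a constant.

### 2.2. The two methods

We use the Gaussian kernels

$$\Gamma(t,t')=e^{-(t-t')^2/2},\qquad \Psi_\theta(x,x')=e^{-|x-x'|^2/(2\theta^2)},\quad\theta\ge1,$$

with reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_\Gamma$, taken componentwise, and $\mathcal H_\theta$. Define

$$\mathcal D(\hat y)=\sum_{r=1}^M\Big(\lambda_y\|\hat y^r\|_\Gamma^2+\sum_{s\in S^r}|\hat y^r(s)-\tilde y^r(s)|^2\Big),$$

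$$\mathcal P(\hat y,\hat H)=\lambda_H\|\hat H\|_\theta^2+\sum_{r=1}^M\sum_{t\in T}\big|\dot{\hat y}^r(t)-J\nabla\hat H(\hat y^r(t))\big|^2.$$

**2-step method.** Let $y^\star$ minimize $\mathcal D$, and then let $H^\star$ minimize $\mathcal P(y^\star,\cdot)$.

**1-step method.** Let $(y^\star,H^\star)$ be any global minimizer of $\mathcal D+\mathcal P$.

These are the penalized formulations of [1], without slack variables and with different weights. Minimizers exist because weak convergence in a Gaussian RKHS implies locally uniform convergence of derivatives. We tie the weights to an integer $k$:

$$\lambda_H=e^{-2k},\qquad\lambda_y=e^{-k^2}.$$

**Remark 2.2.** If $H$ is band-limited and $g$ is a band-limited Schwartz function, then $(H-E)^2g\in\mathcal H_\theta$ for every $\theta$. Hence infinitely many directions in $\mathcal H_\theta$ are invisible to the data. We do not assume that $H$ or $y^r$ belongs to the corresponding RKHS.

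## 3. Theoretical Analysis

Constants $c,C>0$ may depend on all fixed objects, including $H$, $t_f$ and $B$. They do not depend on $k$, $\theta$ or the sampling. A *patch* of a hypersurface is the image in it of $[0,1]^{2m-1}$ under a real-analytic embedding.

### 3.1. Error bounds on the whole phase space

**Assumption 3.1 (Assumptions on $H$).**

(i) $H(q,p)=\frac12|p|^2+V(q)$, where $V$ is real and band-limited with bandwidth $R>0$. We write $d$ for a growth order of $H$.

(ii) If $m=1$, then $E-V$ is not the square of an entire function.

Condition (ii) holds as soon as $E-V$ has one simple complex zero, such as a turning point.

**Assumption 3.2 (Assumptions on the data).**

(i) The trajectories lie in a fixed compact set, $M|T|\le e^k$, and $|\tilde y^r(s)-y^r(s)|\le e^{-3k}$.

(ii) Each $S^r$ has fill distance at most $k^{-5}$ in $[0,t_f]$.

(iii) For a fixed patch $\mathcal E_0$ of $\{H=E\}$, the set $Z_{\rm obs}\cap\mathcal E_0$ has fill distance at most $k^{-5}$ in $\mathcal E_0$.

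**Theorem 3.1 (*A priori* error bounds at all energies).** *Let Assumptions 3.1 and 3.2 hold, and fix a ball $B\subset\mathbb R^{2m}$ and $a>0$. Suppose that either*

*(a) $\log k\ge a\theta^2$, or*

*(b) $V$ is trigonometric and $\log k\ge12R\theta$.*

*Then there is a constant $\theta_0$ such that, for $\theta\ge\theta_0$, both methods satisfy*

$$\|\nabla H^\star-\nabla H\|_{L^\infty(B)}\le k^{d+m+1}e^{-R^2\theta^2/2}.\tag{1}$$

**Corollary 3.1 (One short trajectory).** *Let $m=1$ and let Assumption 3.1 hold. Suppose one nonconstant trajectory is observed exactly at $N$ times with fill distance at most $N^{-1/2}$, and $|T|\le N^C$. Take $k=\lfloor N^{1/11}\rfloor$. For large $N$:*

*(a) the choice $\theta^2=A\log k$ gives an error at most $k^{d+2-AR^2/2}$, for any fixed $A>0$;*

*(b) if $V$ is trigonometric, the choice $\theta=A\log k$ gives an error at most $e^{-c\log^2N}$, for any fixed $0<A\le1/(12R)$.*

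Indeed, a short arc of the trajectory is a patch, and its fill distance is at most $CN^{-1/2}\le k^{-5}$.

**Remark 3.1.** For $m\ge2$, Assumption 3.2(iii) can always be met by several trajectories of the same energy. It can also be met by one trajectory that is dense in a patch, provided it fills the patch within the budget in (i). The estimators are not told that $H$ is separable, quadratic in $p$, or periodic in $q$.

The proof has two ingredients. The first controls the norm of $H^\star$ and its error on the data.

**Lemma 3.1.** *Let $H$ be any real band-limited Hamiltonian with bandwidth $R\ge0$ and growth order $d$, and let Assumption 3.2(i)–(ii) hold. For a suitable $C_0\ge1$, put*

$$\Lambda=C_0k^{d+m+1}\theta^de^{(R\theta+1)^2/4},$$

*and suppose $\Lambda\le e^{k/5}$. For large $k$, there is $H_k\in\mathcal H_\theta$ with $\|H_k-H\|_{C^1(B)}\le e^{-3k}$ such that both methods satisfy*

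$$\|H^\star-H_k\|_\theta\le3\Lambda,\qquad\max_{Z_{\rm obs}}|\nabla H^\star-\nabla H_k|\le e^{-k/2}.$$

*Proof.* Enlarge $B$ so that it contains a neighborhood of the trajectories.

**Approximating $H$:** Fix a Schwartz function $\chi$ of bandwidth at most $1$ with $0\le\chi\le1=\chi(0)$. Set

$$H_k(x)=H(x)\Big(1-\big(1-\chi(x/(k\theta))\big)^k\Big).$$

On a fixed complex ball, $|H_k-H|\le C(C/k)^k$, which gives the $C^1$ estimate. The bandwidth of $H_k$ is at most $R+1/\theta$. Since $|H_k(x)|\le k|H(x)|\chi(x/(k\theta))$, we have $\|H_k\|_{L^2}\le Ck(k\theta)^{d+m}$. Thus $\|H_k\|_\theta\le\Lambda$ by (A.1).

**Approximating the trajectories:** Each $y^r$ is holomorphic and uniformly bounded in a fixed complex neighborhood of $[0,t_f]$. Approximate $e^{t^2/2}y^r(t)$ by a polynomial of degree $Ck$ and multiply by $e^{-t^2/2}$. This gives $y^r_k$ with $\|y_k^r-y^r\|_{C^1}\le e^{-3k}$.

The polynomial is bounded on $[0,t_f]$, so its coefficients are at most $e^{Ck}$. The functions $t^je^{-t^2/2}/\sqrt{j!}$ are orthonormal in $\mathcal H_\Gamma$, so $\|y_k^r\|_\Gamma^2\le e^{Ck\log k}$. Consequently,

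$$\mathcal D(y_k)\le Ce^{-5k},\qquad\mathcal P(y_k,H_k)\le\lambda_H\Lambda^2+Ce^{-5k}.\tag{2}$$

**Controlling the reconstructed trajectories:** Suppose $\mathcal D(\hat y)\le1$. Then $\|\hat y^r\|_\Gamma\le e^{k^2/2}$, so $|\hat y^r|\le Ce^{k^2/2}$ on the disc $|t|\le e(t_f+1)$. Hence $\hat y^r$ is within $Ce^{-k^2/2}$ in $C^1([0,t_f])$ of its Taylor polynomial of degree $k^2$. Lemma A.1 with $D=k^2$ yields

$$\|\hat y^r-y^r\|_{C^1}\le Ck^4\big(\mathcal D(\hat y)^{1/2}+e^{-3k}\big).\tag{3}$$

**Bounding $H^\star$:** Both methods satisfy

$$\mathcal D(y^\star)+\mathcal P(y^\star,H^\star)\le2\lambda_H\Lambda^2.\tag{4}$$

For the 1-step method this follows from (2). For the 2-step method, $\mathcal D(y^\star)\le Ce^{-5k}$, so (3) bounds the trajectory error by $e^{-2k}$. Then $\mathcal P(y^\star,H_k)\le\lambda_H\Lambda^2+Ce^{-3k}$, and (4) follows.

By (4), $\|H^\star\|_\theta\le2\Lambda$ and every collocation residual is at most $2\Lambda e^{-k}$. By (3), the $C^1$ trajectory error is at most $Ck^4\Lambda e^{-k}$. The Hessian of $H^\star$ is bounded by $C\Lambda$ on $\mathbb R^{2m}$. Therefore, for $s\in S^r$,

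$$|J\nabla H^\star(y^r(s))-\dot y^r(s)|\le Ck^4\Lambda^2e^{-k}\le\tfrac12e^{-k/2}.$$

Since $\dot y^r=J\nabla H(y^r)$, the lemma follows. ∎

The second ingredient carries information off the energy surface. For an entire function $G$, put

$$[G]_\theta=\sup_{z\in\mathbb C^{2m}}|G(z)|\,e^{-|\operatorname{Im}z|^2/\theta^2},$$

so that $[G]_\theta\le\|G\|_\theta$. We write $x=(x',s)$, where $s=p_1$ and $x'$ collects the other coordinates.

**Proposition 3.1 (Stability across energy levels).** *Let $P(x)=s^\nu-w(x')$, where $\nu\in\{1,2\}$ and $w$ is real and band-limited with bandwidth $R>0$. If $\nu=2$, assume that $w$ is not the square of an entire function. Fix a patch $\mathcal E_0$ of $\{P=0\}$, and assume (a) or (b) of Theorem 3.1 with $w$ in place of $V$.*

*For large $\theta$, every entire $G$ that is real on $\mathbb R^{2m}$ and satisfies*

$$[G]_\theta\le1,\qquad\sup_{\mathcal E_0}|\nabla G|\le e^{-k/4}$$

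*also satisfies $\|\nabla G\|_{L^\infty(B)}\le e^{-0.8R^2\theta^2}$.*

*Proof.* After subtracting a constant, we have $[G]_\theta\le2$ and $|G|+|\nabla G|\le Ce^{-k/4}$ on $\mathcal E_0$. In both cases we may assume $\log k\ge12R\theta$.

**From the patch to the complex surface:** The manifold

$$\mathcal E=\{z\in\mathbb C^{2m}:P=0,\ w\ne0\}$$

is a $\nu$-sheeted cover of the connected set $\{w\neq0\}$. It is connected. Otherwise $\nu=2$ and one sheet would define a holomorphic square root of $w$, which would extend to an entire function by Riemann's theorem.

The patch meets $\mathcal E$, since otherwise it would lie in $\{s=0\}$ and $w$ would vanish on a real open set. It therefore contains a real ball in a chart $x'$ of $\mathcal E$. On fixed compact sets, $G$ and $\nabla G$ are bounded uniformly in $\theta\ge1$. Lemma A.2 gives $|G|+|\nabla G|\le e^{-ck}$ on each fixed compact subset of $\mathcal E$.

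**Division by $P^2$:** With $A=2(1+|s|+|w(x')|)$, define

$$r(x',s)=\frac1{2\pi i}\oint_{|\sigma|=A}G(x',\sigma)\Big(1-\frac{P(x',s)^2}{P(x',\sigma)^2}\Big)\frac{d\sigma}{\sigma-s}.$$

Increasing the radius does not change the integral. Thus $r$ is entire, it is a polynomial of degree less than $2\nu$ in $s$, and $(G-r)/P^2$ is entire. On the contour we have $|P(x',\sigma)|\ge A^\nu/2$, $|P(x',s)|\le A^\nu$ and $|\sigma-s|\ge A/2$. Hence

$$|r(x',s)|\le20\exp(|x'|^2+A^2)\quad\text{on }\mathbb C^{2m}.\tag{5}$$

Where $w(x')\ne0$, the polynomial $r(x',\cdot)$ interpolates $G$ and $\partial_sG$ at the $\nu$ distinct points of $\mathcal E$ above $x'$. So $|r|\le e^{-ck}$ on some fixed ball in $\mathbb C^{2m}$. By (5) and Lemma A.2, the same holds on $\{|z|\le2\}$ with a smaller $c$.

**Propagation along a strip:** Choose a unit vector $u$ in the $x'$-variables with $Ru\in\operatorname{supp}\hat w$, and set

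$$L=\frac{4R\theta^2}{\pi},\qquad Y=\frac{\log k}{10R}.$$

Then $L/Y\le0.09\log k$, and in particular $L\le C\log^2k$.

Fix a real $x$ with $|x|\le1$. For $|\operatorname{Re}\zeta|\le L+2Y$ and $|\operatorname{Im}\zeta|\le Y$, we have $|w(x'+\zeta u)|\le(\log k)^Ck^{1/10}$. By (5), the function

$$v(\zeta)=k^{1/4}-\log|r(x+\zeta u)|$$

is nonnegative there. Moreover, $v\ge ck$ on $|\zeta|\le1$. The three-circles theorem with radii $1,Y/2,Y$ gives $v\ge ck/\log Y$ on $|\zeta|\le Y/2$.

Now move the center along the real axis in steps of $Y/4$, using the radii $Y/4,Y/2,Y$. Each step loses at most a factor $2$ in the lower bound for $v$. After at most $4(L+1)/Y+1$ steps in each direction, the discs of radius $Y/2$ cover the rectangle

$$\mathcal R=\{|\operatorname{Re}\zeta|\le L+1,\ |\operatorname{Im}\zeta|\le Y/4+1\}.$$

Since $2^{4L/Y}\le k^{1/4}$, we get $v\ge ck^{3/4}/\log Y$ on $\mathcal R$. Therefore

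$$|r(x+\zeta u)|\le e^{-\sqrt k},\qquad\zeta\in\mathcal R.\tag{6}$$

**Counting zeros in the strip:** By Lemma A.3, for almost every $x$ the function $P_x(\zeta)=P(x+\zeta u)$ has exponential type exactly $R$, and $P_x(0)\neq0$. Let $\zeta_1,\dots,\zeta_n$ be its zeros, with multiplicity, in $\{|\zeta|<L,\ |\operatorname{Im}\zeta|\le Y/4\}$.

In case (a), $Y/4\ge\kappa L$ with $\kappa=\pi a/(160R^2)$. So the list includes all zeros with $|\zeta|<L$ and $|\operatorname{Im}\zeta|\le\kappa|\zeta|$.

In case (b), $P_x$ is trigonometric, and a term of extreme frequency dominates the others when $|\operatorname{Im}\zeta|\ge C_x\log(2+|\zeta|)$. Since $Y/4\ge0.3\,\theta$, the list includes all zeros with $|\zeta|<L$ once $\theta$ is large.

In either case, Theorem A.1 and integration of the counting function give

$$n\le RL,\qquad\sum_{j=1}^n\log\frac L{|\zeta_j|}\ge\Big(\frac2\pi-10^{-3}\Big)RL\tag{7}$$

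for $\theta\ge\theta(x)$, where $\theta(x)$ does not depend on $k$. Fix a subset $X$ of the unit ball, of positive outer measure, on which $\theta(x)$ is bounded.

**Applying Jensen's formula:** For $x\in X$, put $W(\zeta)=\prod_j(\zeta-\zeta_j)^2$. The Hermite interpolant of $r(x+\zeta u)$ at the zeros of $W$ is

$$h(\zeta)=\frac1{2\pi i}\oint_{\partial\mathcal R}\frac{r(x+\sigma u)}{W(\sigma)}\,\frac{W(\sigma)-W(\zeta)}{\sigma-\zeta}\,d\sigma.$$

We have $|W|\ge1$ on $\partial\mathcal R$ and $n\le C\log^2k$. So (6) gives, for $|\zeta|\le L$,

$$|h(\zeta)|\le e^{-\sqrt k}(C\log^2k)^{2n+2}\le e^{-R^2\theta^2}.$$

The function $f(\zeta)=G(x+\zeta u)-h(\zeta)$ is divisible by $W$, because $P^2$ divides $G-r$. On $|\zeta|=L$ it satisfies $|f|\le3e^{(\operatorname{Im}\zeta)^2/\theta^2}$. Jensen's formula and (7) give

$$\log|f(0)|\le\log3+\frac{L^2}{2\theta^2}-2\Big(\frac2\pi-10^{-3}\Big)RL\le\log3-0.808R^2\theta^2.$$

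Thus $|G|\le4e^{-0.808R^2\theta^2}$ on $X$, and hence on its closure $\overline X$, which has positive measure.

**From $\overline X$ to $B$:** We may assume that $B$ contains the unit ball. Cauchy's estimate at radius $\theta^2$ bounds the homogeneous part of $G$ of degree $j$ by $2e^{\theta^2}(|z|/\theta^2)^j$. Hence $G$ is within $e^{-R^2\theta^2}$ in $C^1(B)$ of its Taylor polynomial $Q$ of degree

$$D=\lceil(2+R^2)\theta^2/\log\theta\rceil.$$

Theorem A.2 and Markov's inequality give $\|\nabla Q\|_{L^\infty(B)}\le C^D\sup_{\overline X}|Q|$. Since $C^D=e^{o(\theta^2)}$, the claim follows. ∎

*Proof of Theorem 3.1.* We have $2(H-E)=p_1^2-w$ with

$$w=2(E-V(q))-p_2^2-\dots-p_m^2.$$

This $w$ has bandwidth $R$ and is not a square. For $m=1$ that is assumed, and for $m\ge2$ it has simple zeros in $p_2$.

Since $\theta\le C\log k$, we have $\Lambda\le e^{k/5}$, so Lemma 3.1 applies. Put $G=(H^\star-H_k)/(3\Lambda)$. Then $[G]_\theta\le1$ and $|\nabla G|\le e^{-k/2}$ on $Z_{\rm obs}$. Apply Lemma A.1, with $D=k^2$, to $\nabla G$ composed with the parametrization of the patch. This gives $|\nabla G|\le e^{-k/4}$ on $\mathcal E_0$. By Proposition 3.1,

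$$\|\nabla H^\star-\nabla H\|_{L^\infty(B)}\le3\Lambda e^{-0.8R^2\theta^2}+e^{-3k}.$$

As $0.8-\frac14>\frac12$, this implies (1) for large $\theta$. ∎

### 3.2. Optimality of the rate

Let $m=1$, let Assumption 3.1 hold with $V$ trigonometric, and let $y$ be a nonconstant trajectory. Consider exact snapshots $x_j=y(s_j)$ at times $s_1<\dots<s_N$ in $[0,t_f]$.

Let $\mathcal G_N$ be the set of real functions $G$, of bandwidth at most $3R/2$ and with $|G|\le1$ on $\mathbb R^2$, such that $H+G$ has a trajectory on $[0,t_f]$ passing through each $x_j$ at time $s_j$. Define

$$\Delta_N=\sup_{G\in\mathcal G_N}\|\nabla G\|_{L^\infty(B)}.$$

**Theorem 3.2 (Optimal rate).** *For every ball $B$ and all large $N$:*

*(a) if $|x_i-x_j|\ge e^{-N}$ for $i\ne j$, then $\Delta_N\ge e^{-C\log^2N}$;*

*(b) if the times have fill distance at most $N^{-1/2}$, then $\Delta_N\le e^{-c\log^2N}$.*

**Remark 3.2.** Both conditions hold for equally spaced times when $y$ is injective on $[0,t_f]$. All Hamiltonians in $H+\mathcal G_N$ produce the same data, so every estimator has worst-case error at least $\Delta_N/2$ on this set. By Corollary 3.1(b) and part (b), both Gaussian estimators attain this rate, up to the constant in the exponent. The competitors $H+G$ are band-limited but need not be mechanical.

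*Proof.* (b) Take $k=\lfloor N^{1/11}\rfloor$ and $\theta=(\log k)/(12R)$. Let $G\in\mathcal G_N$, with trajectory $y_G$. The fields $J\nabla(H+G)$ are uniformly bounded on complex balls, and every time is within $N^{-1/2}$ of an observation time. So $y_G$ stays in a fixed compact set, and is holomorphic and bounded in a fixed neighborhood of $[0,t_f]$.

Lemma A.1 gives $\|y_G-y\|_{C^1}\le e^{-k}$, and hence $|\nabla G(x_j)|\le e^{-k}$. A second application gives $|\nabla G|\le e^{-k/4}$ along $y$. Since $|G(z)|\le e^{3R|\operatorname{Im}z|/2}$, we have $[G]_\theta\le e^{9R^2\theta^2/16}$. Proposition 3.1 now gives $\|\nabla G\|_{L^\infty(B)}\le e^{-0.2R^2\theta^2}$.

(a) We construct a perturbation that is almost invisible along $y$, and then correct it so that the snapshots agree exactly. Put $P=H-E$, $K=N^3$ and

$$\Omega=\{(q,p)\in\mathbb C^2:|q|,|p|<K^2\}.$$

Fix a real point $x_0$ with $P(x_0)\ne0$.

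**A plurisubharmonic weight:** Let $Y=C_1\log K$ and $L=2Y\log K$, so that $L\le C\log^2N$. Both frequencies $\pm R$ occur in $V$. For large $C_1$ one of these terms dominates, and $|P|\ge1$, on $\Omega\cap\{|\operatorname{Im}q|\ge Y/2\}$. Define

$$U=\begin{cases}\max\{\log|P|,\ K\log|\tanh(q/Y)|\},&|\operatorname{Im}q|<\pi Y/4,\\ \log|P|,&|\operatorname{Im}q|>Y/2.\end{cases}$$

The two formulas agree on the overlap, where $|\tanh(q/Y)|\le1$. So $U$ is plurisubharmonic on $\Omega$. We have $U\le CL$ for $|q|\le9L$. Since $|\tanh z|\ge\tanh|\operatorname{Re}z|$, we also have $U\ge-1$ for $|q|\ge L$.

For $\ell=\lceil C_2L\rceil$ with $C_2$ large, the formulas

$$\Phi=\begin{cases}U,&|q|<2L,\\ \max\{U,\ \ell\log(|q|/(3L))\},&L<|q|<9L,\\ \ell\log(|q|/(3L)),&|q|>8L\end{cases}$$

therefore agree on their overlaps. The function $\Phi$ is plurisubharmonic and satisfies

$$\Phi\le CL+\ell\log(1+|q|/L),\qquad\Phi(x_0)\ge-C.$$

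Within distance $e^{-K}$ of $y([0,t_f])$, it also satisfies $\Phi\le-K+C$.

By Theorem A.3, there is a holomorphic $F$ on $\Omega$ with $F(x_0)=1$ and $\int_\Omega|F|^2e^{-6\Phi}\le CK^8$. The mean value inequality on balls of radius $e^{-K}$ and $1$ gives

$$|F|\le CK^4e^{-K}\ \text{ on }y([0,t_f]),\qquad|F|\le e^{CL}(1+|q|/L)^{3\ell}\ \text{ on }\tfrac12\Omega.\tag{8}$$

**Making the perturbation band-limited:** Write $\|z\|=\max(|q|,|p|)$. By (8), $|F|\le A:=e^{C\log^3K}$ on $\frac12\Omega$. Cauchy's estimates show that its Taylor polynomial $F_1$ of total degree $K$ satisfies

$$|F_1-F|\le A2^{-K}\le e^{-K/2}\quad\text{for }\|z\|\le K^2/4,$$

$$|F_1|\le2A(4\|z\|/K^2)^K\quad\text{for }\|z\|\ge K^2/4.$$

Let $\delta=R/6$ and $\sigma_j(t)=\big(\sin(\delta t/j)/(\delta t/j)\big)^j$. This function has bandwidth $\delta$ and is bounded by $\min\{1,(j/(\delta|t|))^j\}$ on $\mathbb R$. It tends to $1$ locally uniformly as $j\to\infty$. By the preceding bounds,

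$$F_2=F_1\,\sigma_{3\ell}(q)\,\sigma_K(q)\,\sigma_K(p)$$

satisfies $|F_2|\le e^{C_3L}$ on $\mathbb R^2$. Its bandwidth is at most $R/2$.

Set $G_0=\frac12e^{-2C_3L}|F_2|^2$ on $\mathbb R^2$. It has bandwidth at most $R$ and is bounded by $\frac12$. Using Bernstein's inequality for the gradient, we obtain

$$G_0(x_0)\ge e^{-CL},\qquad|G_0|+|\nabla G_0|\le Ce^{-K/2}\ \text{ on }y([0,t_f]).\tag{9}$$

**Matching the snapshots exactly:** For $v=(v_2,\dots,v_N)\in\mathbb R^{2(N-1)}$ with $|v|\le e^{-K/3}$, define

$$b_j(x)=\sigma_{3N}(q)\sigma_{3N}(p)\prod_{i\ne j}|x-x_i|^2,\qquad\beta_v(x)=\sum_{j=2}^N(J^{-1}v_j)\cdot(x-x_j)\frac{b_j(x)}{b_j(x_j)}.$$

The field $Z_v=J\nabla\beta_v$ vanishes at $x_1$ and equals $v_j$ at $x_j$. Put

$$X_0=J\nabla(H+G_0),\qquad G_v=\nabla\beta_v\cdot X_0.$$

The bandwidth of $G_v$ is at most $R+2\delta<3R/2$. We have $b_j(x_j)\ge\frac12e^{-2N^2}$, and the factors $\sigma_{3N}$ absorb all polynomial growth. Hence $\beta_v$, $G_v$ and their derivatives up to order two are bounded on $\mathbb R^2$ by $e^{CN^2}|v|$.

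Differentiation gives $J\nabla G_v=DZ_v\,X_0-DX_0\,Z_v$. By this identity, Taylor's formula and (9), the curve $y+Z_v(y)$ solves Hamilton's equations for $H+G_0+G_v$ with a defect at most

$$Ce^{-K/2}+e^{CN^2}|v|^2\le Ce^{-K/2}.$$

Let $y_v$ be the exact solution with $y_v(s_1)=x_1$. By Gronwall's inequality it exists on $[0,t_f]$, and $\Xi(v)=(y_v(s_j)-x_j)_{j\ge2}$ satisfies

$$|\Xi(v)-v|\le C\sqrt N\,e^{-K/2}\le e^{-K/3}.$$

Brouwer's theorem, applied to $v\mapsto v-\Xi(v)$, gives a $v$ with $\Xi(v)=0$. Then $G=G_0+G_v$ belongs to $\mathcal G_N$.

By (9), $G(x_0)-G(x_1)\ge e^{-CL}$, so $|\nabla G|\ge e^{-CL}$ somewhere in a fixed ball. Since $\nabla G$ is uniformly bounded on complex balls, Lemma A.2 gives $\|\nabla G\|_{L^\infty(B)}\ge e^{-CL}$ with a larger $C$. ∎

### 3.3. Polynomial potentials

When $R=0$, the flat-limit idea of [9, 10] applies, and one short trajectory can suffice in any dimension.

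**Theorem 3.3.** *Let $H=\frac12|p|^2+V(q)$, with $V$ a nonconstant polynomial, and let $d=\deg H$. Let $M=1$ and let Assumption 3.2(i)–(ii) hold. Suppose no nonconstant polynomial of degree at most $d$ has identically vanishing gradient along the trajectory. Then, for large $k$ and $1\le\theta\le e^{k/(6d)}$, both methods satisfy*

$$\|\nabla H^\star-\nabla H\|_{L^\infty(B)}\le Ck^{d+m+1}/\theta.$$

*If every rational first integral is algebraically dependent on $H$, the hypothesis on the trajectory holds for almost every initial condition.*

*Proof.* By Lemma 3.1 and (A.2), the derivatives of order $d+1$ of $H^\star-H_k$ are bounded by

$$C\Lambda\theta^{-d-1}\le\varepsilon:=Ck^{d+m+1}/\theta.$$

Its Taylor polynomial $Q$ of degree $d$ therefore satisfies $|\nabla Q|\le C\varepsilon$ on $Z_{\rm obs}$. By hypothesis, $\max_t|\nabla Q(y(t))|$ is a norm on polynomials of degree at most $d$ modulo constants. This space is finite-dimensional, so for large $k$ that norm is at most $2\max_{Z_{\rm obs}}|\nabla Q|$. Thus $\|\nabla Q\|_{L^\infty(B)}\le C\varepsilon$, which proves the bound.

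For the last claim, let $\mathcal N(x)$ be the space of polynomials of degree at most $d$ whose gradient vanishes along the trajectory through $x$. It is the common kernel of the maps $Q\mapsto(\mathcal L^j\nabla Q)(x)$, $j\ge0$, where $\mathcal L=(J\nabla H)\cdot\nabla$. These maps depend polynomially on $x$. On the Zariski-open set where their joint rank is maximal, $\mathcal N$ is thus a rational map into a Grassmannian.

This map is constant along trajectories. By assumption, it is then locally constant on regular energy surfaces. So for almost every $x$, each $Q\in\mathcal N(x)$ has zero gradient on a patch of $\{H=E\}$, where $E=H(x)$. For almost every $x$, the polynomial $H-E$ is also irreducible, since the corresponding $w$ has a simple zero. It follows that $(H-E)^2$ divides $Q$ minus a constant. As $2d>d$, the polynomial $Q$ is constant. ∎

## 4. Benchmark Systems

We now apply the results to the four systems considered in [1].

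### 4.1. Mass-spring and two-mass-three-spring systems

Here $d=2$. The critical set of a nonconstant quadratic lies in an affine hyperplane, so Theorem 3.3 applies to any trajectory contained in no such hyperplane. This covers every nonconstant mass-spring trajectory.

The two-mass system has normal frequencies $1$ and $\sqrt3$. The condition holds whenever both modes are excited, as they are for the initial condition in [1]. With $k=\lfloor N^{1/11}\rfloor$ and $\theta=e^{k/(6d)}$, sampling as in Corollary 3.1 gives an error at most $\exp(-cN^{1/11})$ on every ball.

### 4.2. Hénon–Heiles system

Ziglin [17] proved that this system has no meromorphic first integral independent of $H$. Theorem 3.3 therefore gives the same rate for almost every initial condition. In particular, a typical short trajectory at low energy yields the vector field at the high energies where the motion is chaotic.

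### 4.3. Nonlinear pendulum

Let $H=\frac12p^2-\cos q$, so that $R=1$. The zeros of $E+\cos q$ are simple unless $E=\pm1$. Corollary 3.1 and Theorem 3.2 thus apply to every nonconstant trajectory off the separatrix. A piece of one small oscillation is enough for the estimators to recover the unstable equilibria and the rotating motions, at the optimal rate $\exp(-\Theta(\log^2N))$.

On the separatrix the energy curve is reducible, and the outcome changes.

**Proposition 4.1.** *Suppose the data come from a nonconstant pendulum trajectory on $p=2\cos(q/2)$ and satisfy Assumption 3.2. If $\log k\ge6\theta$ and $\theta$ is large, both methods satisfy*

$$\|\nabla H^\star-\nabla\widetilde H\|_{L^\infty(B)}\le k^4e^{-\theta^2/8},\qquad\widetilde H(q,p)=p^2-2p\cos(q/2).$$

*Proof.* With $P=p-2\cos(q/2)$, we have $\widetilde H=H-1+\frac12P^2$. So the observed curve is also a trajectory of $\widetilde H$, which has bandwidth $\frac12$ and growth order $2$. Apply Lemma 3.1 to $\widetilde H$, and Proposition 3.1 to $P$ with $\nu=1$ and $R=\frac12$. The proof of Theorem 3.1 then applies unchanged. ∎

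Assumption 3.1(ii) therefore cannot be dropped. On the separatrix, the methods converge to another Hamiltonian that explains the data with half the bandwidth.

## 5. Concluding remarks

For mechanical systems with band-limited potentials, energy conservation prevents identification in a Gaussian RKHS, but it does not prevent convergence. With a growing length scale, the minimum-norm criterion selects the true Hamiltonian at all energies, and for pendulum-type systems it does so at the best possible rate.

The results are asymptotic and require very accurate data. They concern global minimizers and do not distinguish between the two methods. For non-polynomial potentials with $m\ge2$, we needed the data to fill a patch of the energy surface. Whether a single invariant torus suffices there remains open, as does the case of analytic potentials that are not band-limited.

## Appendix A. Background Results for the Theory

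### A.1. Gaussian RKHSs and band-limited functions

The Fourier description of $\mathcal H_\theta$ shows that an $L^2$ function $G$ of bandwidth at most $b$ satisfies

$$\|G\|_\theta\le\theta^{-m}e^{b^2\theta^2/4}\|G\|_{L^2}.\tag{A.1}$$

Elements of $\mathcal H_\theta$ are entire, and the reproducing property gives

$$|G(z)|\le\|G\|_\theta\,e^{|\operatorname{Im}z|^2/\theta^2},\qquad\sup_{\mathbb R^{2m}}|\partial^\alpha G|\le C_\alpha\theta^{-|\alpha|}\|G\|_\theta.\tag{A.2}$$

The bounds (A.2) also hold for $\mathcal H_\Gamma$, with $\theta=1$.

By the Paley–Wiener–Schwartz theorem, a polynomially bounded function has bandwidth at most $b$ exactly when it extends to an entire function of exponential type at most $b$. In that case $|f(z)|\le C(1+|z|)^de^{b|\operatorname{Im}z|}$. If $|f|\le1$ on real space, then $|f(z)|\le e^{b|\operatorname{Im}z|}$, and its real directional derivatives are bounded by $b$ (Bernstein's inequality).

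### A.2. Sampling and propagation of smallness

**Lemma A.1.** *Let $I$ be a closed cube. Suppose $f$ is within $\varepsilon$ in $C^1(I)$ of a polynomial of degree $D$, and $Z\subset I$ has fill distance at most $cD^{-2}$. Then*

$$\|f\|_{C^1(I)}\le CD^2\big(\max_Z|f|+\varepsilon\big).$$

*If $f$ is holomorphic and uniformly bounded in a fixed complex neighborhood of $I$, one may take $\varepsilon=Ce^{-cD}$.*

*Proof.* Markov's inequality $\|\nabla Q\|_{L^\infty(I)}\le CD^2\|Q\|_{L^\infty(I)}$ implies $\|Q\|_{L^\infty(I)}\le2\max_Z|Q|$ for the approximating polynomial $Q$. A second application bounds its gradient. The last assertion is Bernstein's approximation theorem. ∎

**Lemma A.2 (Two-constants theorem; see [18]).** *Let $\mathcal X$ be a connected complex manifold, $K_0$ a closed real ball in a holomorphic chart, and $K_1\subset\mathcal X$ compact. There are a compact $K_2\subset\mathcal X$ and $\alpha>0$ such that every holomorphic $f$ on $\mathcal X$ with $|f|\le1$ on $K_2$ satisfies*

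$$\sup_{K_1}|f|\le\big(\sup_{K_0}|f|\big)^\alpha.$$

### A.3. Zeros, polynomial growth and extension

**Lemma A.3.** *Let $w$ have bandwidth $R>0$, and let $u$ be a unit vector with $Ru\in\operatorname{supp}\hat w$. For almost every real $x'$, the function $\zeta\mapsto w(x'+\zeta u)$ has exponential type exactly $R$.*

*Proof.* The type is always at most $R$. Suppose it is at most some $R'<R$ on a set of positive outer measure. Choose a Schwartz function $\varphi$ on $\mathbb R$ with $\hat\varphi$ supported in $(R',\infty)$ and equal to $1$ near $R$.

The function $x'\mapsto\int w(x'-tu)\varphi(t)\,dt$ vanishes on that set. It is band-limited, hence analytic, so it vanishes identically. But its Fourier transform $\hat\varphi(u\cdot\xi)\hat w(\xi)$ equals $\hat w$ near $Ru$, a contradiction. ∎

**Theorem A.1 (Cartwright–Levinson [19, Lecture 17]).** *Let $f$ be entire of exponential type exactly $R>0$, and real and polynomially bounded on $\mathbb R$. Its number of zeros in $|\zeta|\le t$, counted with multiplicity, is $(2R/\pi+o(1))t$ as $t\to\infty$. For each $\kappa>0$, the same holds if one counts only zeros with $|\operatorname{Im}\zeta|\le\kappa|\zeta|$.*

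**Theorem A.2 (Remez inequality [20]).** *If $B\subset\mathbb R^n$ is a convex body and $X\subset B$ has positive measure, then every real polynomial $Q$ of degree $D$ satisfies*

$$\sup_B|Q|\le(4n|B|/|X|)^D\sup_X|Q|.$$

**Theorem A.3 (Extension from a point [21]).** *Let $\Omega\subset\mathbb C^2$ be a bidisc with both radii equal to $\rho$. Let $\phi$ be plurisubharmonic on $\Omega$, and let $x_0\in\Omega$ satisfy $\phi(x_0)>-\infty$. There is a holomorphic $F$ on $\Omega$ with $F(x_0)=1$ and*

$$\int_\Omega|F|^2e^{-\phi}\le C\rho^4e^{-\phi(x_0)},$$

*where $C$ is an absolute constant.*
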